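\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{sketch}{Theorem (sketch)}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{Ran}}
\newcommand{\gram}{\widehat\Sigma_\Omega}
\newcommand{\cross}{\widehat C_\Omega}

\title[Generalized Sampling without Matrix Concentration]{Stochastic Generalized Sampling\\ without Matrix Concentration}
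\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stochastic generalized sampling approximates an element of a Hilbert space by a weighted least-squares fit to randomly chosen frame coefficients. Finotti and Santacesaria derived its basic recovery theorem from the matrix Bernstein inequality. We give a short proof from first principles. One pass of the Kaczmarz iteration through the samples shrinks every fixed vector in mean square, yet it cannot move a vector on which all the samples vanish. By Markov's inequality, such a vector is unlikely to exist. The argument proves the full theorem under a weaker condition on the sample size, with the optimal leading constant. It also covers redundant reconstruction systems and bounds the inverse of the empirical Gram matrix.
\end{abstract}

\maketitle

\section{Introduction}

A signal is often measured in one system and best represented in another. The generalized sampling framework of Adcock and Hansen \cite{AH} handles this by least squares: from $m$ coefficients $\ip{f}{s_j}$ of an element $f$ of a Hilbert space, it computes an approximation $\tilde f$ in a prescribed space $\mathcal W_n=\Span\{w_1,\dots,w_n\}$. If one always takes the first $m$ coefficients, the required $m$ depends strongly on the two systems. For Fourier samples and polynomials, stability requires $m$ of order $n^2$ \cite{AHS}.

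Finotti and Santacesaria \cite{FS} draw the indices independently from a distribution $p$. Their sampling rate involves the Gram matrix $\Sigma$ of the fully sampled problem and the coherence $R:=\sup_{p_j>0}p_j^{-1}\sum_{k\le n}|\ip{w_k}{s_j}|^2$. Their main theorem \cite[Theorem 3.2]{FS} gives uniqueness of the reconstruction and an error bound, with probability at least $1-\delta$, whenever
\begin{equation}\label{eq:old}
m\ge\frac83R\|\Sigma\|\|\Sigma^{-1}\|^2\log(2n/\delta).
\end{equation}
We give an elementary proof of this theorem, in the following stronger form.

\begin{sketch}
The conclusions of \cite[Theorem 3.2]{FS} hold as soon as
\[
m\ge R\|\Sigma^{-1}\|\log(n/\delta).
\]
\end{sketch}

The complete statement is Theorem \ref{thm:main}. Probability enters it only through the invertibility of the empirical Gram matrix $\gram$. In \cite{FS} this is deduced from the stronger fact that $\gram$ is close to $\Sigma$ in operator norm. We never compare the two matrices. Instead, we build from the samples a linear map that fixes $\ker\gram$ pointwise and has a small second moment.

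The paper provides the following.
\begin{itemize}
\item A proof of the main theorem whose probabilistic part consists of expanding a square, using independence and applying Markov's inequality.
\item A bound on $\|\gram^{-1}\|$, by one further use of the Cauchy--Schwarz inequality.
\item The leverage-score rates and the extension to frames, by the same argument.
\end{itemize}

\subsection{Related Work}

Three lines of work bear on the proof.

\textit{Stochastic Least Squares.}
The usual analysis of weighted least squares with independent samples \cite{CM,Adcock} invokes the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}, while \cite{FS} invokes the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}. Both rest on the matrix Laplace transform and on a trace inequality: Lieb's concavity theorem in \cite{Tropp}, or the Golden--Thompson inequality in the earlier approach of \cite{AW}. Our improved threshold also follows from the endpoint case of the lower Chernoff bound. Our contribution is therefore the proof, which needs none of these tools.

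\textit{Rank Counting.}
The closest elementary argument we know appears in work on matrix completion \cite[Section 23.1]{MC}. In our notation it treats $\Sigma=I$. It shows that a new sample enlarges a span of codimension $d$ with probability at least $d/R$. An induction with an auxiliary product, indexed by the missing dimensions and the remaining draws, then bounds the probability of full rank from below by $(1-e^{-(m-n)/R})^n$ for $m\ge n$. After normalizing by $\Sigma^{-1/2}$, this too could replace the Bernstein inequality in the proof of \cite[Theorem 3.2]{FS}. Our proof needs neither the normalization nor the auxiliary product, since it reduces to a single geometric recursion. It also controls the smallest eigenvalue, which the rank does not detect. Remark \ref{rem:rank} relates the two arguments.

\textit{The Kaczmarz Method.}
The mean-square contraction below is that of Strohmer and Vershynin \cite{SV} for the randomized Kaczmarz method, with damped steps; see \cite{HNTW} for general products of random contractions. The telescoping estimate in Section \ref{subsec:proof-cond} is also standard for this iteration \cite{KM}. Running an iteration on the samples only to certify a property of them is in the spirit of Gross's golfing scheme \cite{Gross}. We prove everything that we use.

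\subsection{Structure of the Paper}
Section \ref{sec:setup} describes the sampling problem and Section \ref{sec:main} states the results. The proofs are in Section \ref{sec:proofs}; the main theorem needs only Section \ref{subsec:proof-main}. Section \ref{sec:conclusions} discusses the scope of the method.

\section{Setup}\label{sec:setup}

We mostly keep the notation of \cite{FS}. Inner products are linear in the first argument, and $(u\otimes v)x:=\ip{x}{v}u$. The standard bases of $\ell^2=\ell^2(\N)$ and $\C^n$ are $\{e_j\}_{j\in\N}$ and $\{\mathbf e_k\}_{k=1}^n$. The map $\iota_n\colon\C^n\to\ell^2$ pads a vector with zeros, and $P_{\mathcal V}$ is the orthogonal projection onto a closed subspace $\mathcal V$. The norm of a matrix is always its operator norm.

\subsection{Sampling and Reconstruction Systems}
In a separable Hilbert space $\mathcal H$, take two sequences $\{s_k\}_{k\in\N}$ and $\{w_k\}_{k\in\N}$, with closed spans $\mathcal S,\mathcal W$ and synthesis operators $Sx=\sum_kx_ks_k$ and $Wx=\sum_kx_kw_k$. The first is a frame for $\mathcal S$. Unless stated otherwise, the second is a Riesz basis for $\mathcal W$. Thus, for some $A,B,C,D>0$,
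\[
A\|s\|^2\le\|S^*s\|^2\le B\|s\|^2\quad(s\in\mathcal S),\qquad
C\|x\|^2\le\|Wx\|^2\le D\|x\|^2\quad(x\in\ell^2).
\]
Fix $n\in\N$ and write $W_n:=W\iota_n$, whose range is $\mathcal W_n:=\Span\{w_1,\dots,w_n\}$. Put
\[
v_j:=W_n^*s_j\in\C^n,\qquad \Sigma:=W_n^*SS^*W_n.
\]
Then $\ip{x}{v_j}=\ip{W_nx}{s_j}$ is the $j$-th measurement of $W_nx$.

\subsection{Stochastic Generalized Sampling}
Let $\Omega=(i_1,\dots,i_m)$ consist of independent indices with common law $p=(p_j)_{j\in\N}$. We discard the null event on which some $p_{i_t}$ vanishes. The reconstruction of $f\in\mathcal H$ is $\tilde f:=W_n\tilde x$, where $\tilde x$ solves
\begin{equation}\label{eq:ls}
\min_{x\in\C^n}\ \sum_{t=1}^m\frac1{p_{i_t}}\bigl|\ip{W_nx}{s_{i_t}}-\ip{f}{s_{i_t}}\bigr|^2.
\end{equation}
With $Q_\Omega:=\frac1m\sum_{t=1}^mp_{i_t}^{-1}e_{i_t}\otimes e_{i_t}$, the empirical Gram matrix, the empirical cross-term and the coherence are
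\[
\gram:=W_n^*SQ_\Omega S^*W_n,\qquad
\cross:=W_n^*SQ_\Omega S^*P_{\mathcal W_n^\perp},\qquad
R:=\sup_{j:\,p_j>0}\frac{\|v_j\|^2}{p_j}.
\]
The minimizers of \eqref{eq:ls} are the solutions of the normal equations
\begin{equation}\label{eq:normal}
\gram x=W_n^*SQ_\Omega S^*f.
\end{equation}
Directly from the definitions,
\begin{equation}\label{eq:forms}
\ip{\Sigma x}{x}=\sum_{j\in\N}|\ip{x}{v_j}|^2,\qquad
\ip{\gram x}{x}=\frac1m\sum_{t=1}^m\frac{|\ip{x}{v_{i_t}}|^2}{p_{i_t}}.
\end{equation}

\section{Main result}\label{sec:main}

The following hypotheses are in force from now on.

\begin{assumption}\label{ass}
\begin{enumerate}[i)]
\item $\mathcal W\cap\mathcal S^\perp=\{0\}$.
\item $R<+\infty$.
\item If $p_j=0$, then $v_j=0$.
\end{enumerate}
\end{assumption}

This is \cite[Assumption 3.1]{FS} without the finiteness of a second coherence $R'$, which we do not need. By i), the quantity $\ip{\Sigma x}{x}=\|S^*W_nx\|^2$ vanishes only if $W_nx=0$. Hence
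\begin{equation}\label{eq:kernel}
\ker\Sigma=\ker W_n.
\end{equation}
For a Riesz basis this kernel is trivial, so the least eigenvalue of $\Sigma$ is $\lambda_0:=\|\Sigma^{-1}\|^{-1}>0$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:setup}, suppose that Assumption \ref{ass} holds, that $\delta\in(0,1)$ and that
\begin{equation}\label{eq:new}
m\ge R\|\Sigma^{-1}\|\log(n/\delta).
\end{equation}
Then $\gram$ is invertible with probability at least $1-\delta$. On this event, for every $f\in\mathcal H$, problem \eqref{eq:ls} has exactly one solution $\tilde x$, and $\tilde f=W\iota_n\tilde x$ obeys
\begin{equation}\label{eq:error}
\|f-\tilde f\|\le\|P_{\mathcal W_n^\perp}f\|\bigl(1+K_{n,\Omega}^2\bigr)^{1/2},
\end{equation}
where $K_{n,\Omega}:=\|W\iota_n\gram^{-1}\cross\|$.
\end{theorem}

Since $\|\Sigma\|\|\Sigma^{-1}\|\ge1$, condition \eqref{eq:old} implies \eqref{eq:new}. Theorem \ref{thm:main} therefore contains \cite[Theorem 3.2]{FS}. If $\mathcal W\subseteq\mathcal S$, then $\|S^*W_nx\|^2\ge AC\|x\|^2$, so $\lambda_0\ge AC$ and we obtain the version stated in the introduction of \cite{FS}.

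\begin{corollary}\label{cor:nested}
If $\mathcal W\subseteq\mathcal S$, condition \eqref{eq:new} may be replaced by $m\ge\frac{R}{AC}\log(n/\delta)$. If in addition both systems are orthonormal, $m\ge R\log(n/\delta)$ suffices.
\end{corollary}

\smallskip
\textit{Proof Strategy.}
We rescale the sampled vectors $v_{i_t}$ to vectors $a_t$ of norm at most one and consider
\[
M=(I-a_m\otimes a_m)\cdots(I-a_1\otimes a_1).
\]
On average, each factor removes at least a fraction $\lambda_0/R$ of the squared norm of a vector. So $\|M\|<1$ with high probability. As $M$ is the identity on $\ker\gram$, this kernel is then trivial. The error bound follows, as in \cite{FS}, from Pythagoras' theorem.

\subsection{Conditioning of the Empirical Gram Matrix}
The same map $M$ makes the invertibility quantitative.

\begin{prop}\label{prop:cond}
Let $\delta\in(0,1)$ and $m\ge R\|\Sigma^{-1}\|\log(4n/\delta)$, as is the case under \eqref{eq:old}. Then, with probability at least $1-\delta$, the matrix $\gram$ is invertible and
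\[
\|\gram^{-1}\|\le4\log(4n/\delta)\,\|\Sigma^{-1}\|.
\]
\end{prop}

\subsection{Leverage-score Sampling}
Summing \eqref{eq:forms} over an orthonormal basis gives $\tr\Sigma=\sum_j\|v_j\|^2$. The distribution $p_j=\|v_j\|^2/\tr\Sigma$ used in \cite{FS} thus has $R=\tr\Sigma\le nBD$. When $\mathcal W\subseteq\mathcal S$, Corollary \ref{cor:nested} gives the rate $m\ge\frac{BD}{AC}\,n\log(n/\delta)$. The Christoffel distribution \cite{CM} of the space $S^*(\mathcal W_n)$ removes both the constants and the inclusion.

\begin{corollary}\label{cor:christoffel}
Suppose that $\mathcal W\cap\mathcal S^\perp=\{0\}$, and let $p_j:=\frac1n\ip{\Sigma^{-1}v_j}{v_j}$. Then $p$ is a probability distribution satisfying Assumption \ref{ass}, and condition \eqref{eq:new} may be replaced by $m\ge n\log(n/\delta)$.
\end{corollary}

\subsection{Extension to Frames}
A redundant reconstruction system can make $\Sigma$ singular, so we pass to Moore--Penrose inverses. The next statement contains \cite[Theorem 3.12]{FS}, apart from the trivial case $\mathcal W_n=\{0\}$.

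\begin{theorem}\label{thm:frames}
Let $\{w_k\}_{k\in\N}$ be only a frame for $\mathcal W$, and let $r:=\dim\mathcal W_n\ge1$. Suppose that Assumption \ref{ass} holds, that $\delta\in(0,1)$ and that $m\ge R\|\Sigma^\dagger\|\log(r/\delta)$. Then, with probability at least $1-\delta$, for every $f\in\mathcal H$ the solution of \eqref{eq:ls} of least norm yields \eqref{eq:error} with $K_{n,\Omega}:=\|W\iota_n\gram^\dagger\cross\|$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Main Result}\label{subsec:proof-main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Step 1: contraction.}
The vectors $a_t:=v_{i_t}/\sqrt{Rp_{i_t}}$ are independent and satisfy $\|a_t\|\le1$. By Assumption \ref{ass} iii) and \eqref{eq:forms}, for each fixed $x\in\C^n$,
\begin{equation}\label{eq:mean}
\E|\ip{x}{a_t}|^2=\frac1R\ip{\Sigma x}{x}\ge\frac{\lambda_0}{R}\|x\|^2.
\end{equation}
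In particular $\lambda_0\le R$. Define a random linear map $M$ on $\C^n$ by
\[
x_0:=x,\qquad x_t:=x_{t-1}-\ip{x_{t-1}}{a_t}a_t,\qquad Mx:=x_m.
\]
Expanding the square gives
\begin{equation}\label{eq:step}
\|x_t\|^2=\|x_{t-1}\|^2-(2-\|a_t\|^2)|\ip{x_{t-1}}{a_t}|^2\le\|x_{t-1}\|^2-|\ip{x_{t-1}}{a_t}|^2.
\end{equation}
For fixed $x$, the vector $x_{t-1}$ is independent of $a_t$. So \eqref{eq:mean} and \eqref{eq:step} yield $\E\|x_t\|^2\le(1-\lambda_0/R)\,\E\|x_{t-1}\|^2$. Starting from $x=\mathbf e_1,\dots,\mathbf e_n$, we get
\begin{equation}\label{eq:moment}
\E\|M\|^2\le\sum_{k=1}^n\E\|M\mathbf e_k\|^2\le n\Bigl(1-\frac{\lambda_0}{R}\Bigr)^m\le ne^{-m\lambda_0/R}.
\end{equation}

\textit{Step 2: invertibility.}
If $\gram x=0$, then $x$ is orthogonal to every $a_t$ by \eqref{eq:forms}, and so $Mx=x$. By Markov's inequality, \eqref{eq:moment} and \eqref{eq:new},
\[
\P(\gram\text{ is singular})\le\P(\|M\|\ge1)\le\E\|M\|^2\le\delta.
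\]

\textit{Step 3: the error.}
Let $\gram$ be invertible, and write $f=W_nz+g$ with $g=P_{\mathcal W_n^\perp}f$. The normal equations \eqref{eq:normal} read $\gram x=\gram z+\cross g$. Their only solution is $\tilde x=z+\gram^{-1}\cross g$, whence
\[
f-\tilde f=g-W_n\gram^{-1}\cross g.
\]
The two terms on the right lie in $\mathcal W_n^\perp$ and $\mathcal W_n$ respectively. Therefore $\|f-\tilde f\|^2\le(1+K_{n,\Omega}^2)\|g\|^2$.
\end{proof}

\begin{remark}[Sharpness]
The proof bounds the probability of singularity by $\beta:=n(1-\lambda_0/R)^m$. The classical coupon collector example shows that little is lost. Let $s_k=w_k$ be orthonormal, fix $R\ge n\ge2$, and take $p_1=\dots=p_n=1/R$ and $p_{n+1}=1-n/R$. Then $\Sigma=I$ and the coherence is $R$. The matrix $\gram$ is singular exactly when the number $Z$ of undrawn indices in $\{1,\dots,n\}$ is positive. We have $\E Z=\beta$ and $\E[Z(Z-1)]=n(n-1)(1-2/R)^m\le\beta^2$, so Cauchy--Schwarz gives
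\[
\frac{\beta}{1+\beta}\le\frac{(\E Z)^2}{\E Z^2}\le\P(\gram\text{ is singular})\le\beta.
\]
If $R=n$ and $m=\lceil cn\log(n/\delta)\rceil$ with $c,\delta\in(0,1)$ fixed, then $\beta\to\infty$ as $n\to\infty$. Hence the leading constant $1$ in \eqref{eq:new} cannot be lowered.
\end{remark}

\begin{remark}[Relation to rank counting]\label{rem:rank}
The same recursion holds for the orthogonal projections $\Pi_t$ onto $\{a_1,\dots,a_t\}^\perp$. The rank drops whenever $\Pi_{t-1}a_t\ne0$, so $\tr\Pi_t\le\tr\Pi_{t-1}-\|\Pi_{t-1}a_t\|^2$. Summing \eqref{eq:mean} over an orthonormal basis of $\ran(\Pi_{t-1})$ gives $\E\tr\Pi_t\le(1-\lambda_0/R)\,\E\tr\Pi_{t-1}$. This is the rank increment of \cite[Section 23.1]{MC}, with a first moment in place of the auxiliary product. We work with $M$ because it also yields Proposition \ref{prop:cond}.
\end{remark}

\subsection{Proof of the Conditioning Bound}\label{subsec:proof-cond}

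\begin{proof}[Proof of Proposition \ref{prop:cond}]
Put $L:=\log(4n/\delta)$. Step 1 remains valid when $R$ is replaced throughout by any larger number, and we run it with $m\lambda_0/L\ge R$. Then \eqref{eq:moment} gives $\E\|M\|^2\le\delta/4$, so $\|M\|\le\frac12$ with probability at least $1-\delta$.

On this event, take any unit vector $x$ and set $c_t:=\ip{x_{t-1}}{a_t}$. We have $x-Mx=\sum_tc_ta_t$, and summing \eqref{eq:step} over $t$ gives $\sum_t|c_t|^2\le1$. By Cauchy--Schwarz and \eqref{eq:forms},
\[
\frac14\le|\ip{x-Mx}{x}|^2\le\sum_{t=1}^m|\ip{a_t}{x}|^2=\frac{L}{\lambda_0}\ip{\gram x}{x}.
\]
Thus every eigenvalue of $\gram$ is at least $\lambda_0/(4L)$.
\end{proof}

\subsection{Proof for the Leverage-score Sampling}

\begin{proof}[Proof of Corollary \ref{cor:christoffel}]
Let $v_j':=\Sigma^{-1/2}v_j$, so that $\|v_j'\|^2=np_j$. By \eqref{eq:forms}, $\sum_j|\ip{x}{v_j'}|^2=\|x\|^2$ for all $x$. Summing over an orthonormal basis shows that $\sum_jp_j=1$. The bound $\|v_j\|^2\le n\|\Sigma\|p_j$ gives parts ii) and iii) of Assumption \ref{ass}.

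Now apply Steps 1 and 2 to the vectors $v_j'$. This replaces $\lambda_0$ by $1$, $R$ by $n$, and $\gram$ by $\Sigma^{-1/2}\gram\Sigma^{-1/2}$. Hence $\gram$ is singular with probability at most $ne^{-m/n}\le\delta$. Step 3 is unchanged.
\end{proof}

\subsection{Proof for the Frames Extension}

\begin{proof}[Proof of Theorem \ref{thm:frames}]
The space $V:=\ran(W_n^*)=(\ker W_n)^\perp$ has dimension $r$ and contains every $v_j$. Identity \eqref{eq:kernel} used only Assumption \ref{ass} i), so $\ip{\Sigma x}{x}\ge\|\Sigma^\dagger\|^{-1}\|x\|^2$ on $V$. Carry out Steps 1 and 2 in $V$, with an orthonormal basis of $V$ and $\lambda_0:=\|\Sigma^\dagger\|^{-1}$. They show that $\gram$ is injective on $V$ with probability at least $1-re^{-m\lambda_0/R}\ge1-\delta$.

By \eqref{eq:forms}, $\gram$ always vanishes on $V^\perp$. On the above event we thus have $\ker\gram=V^\perp$, that is, $\gram^\dagger\gram=P_V$. Write $f=W_nz+g$ with $z\in V$ and $g=P_{\mathcal W_n^\perp}f$. The solution of \eqref{eq:normal} of least norm is
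\[
\tilde x=\gram^\dagger(\gram z+\cross g)=z+\gram^\dagger\cross g.
\]
So $f-\tilde f=g-W_n\gram^\dagger\cross g$, and orthogonality gives \eqref{eq:error} as in Step 3.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The recovery theorem of stochastic generalized sampling follows from the one-step inequality \eqref{eq:step} and Markov's inequality, for Riesz bases and for frames alike. The resulting sample size is smaller than \eqref{eq:old} by a factor of at least $\frac83\|\Sigma\|\|\Sigma^{-1}\|$, and its leading constant is optimal.

Matrix concentration remains useful for finer questions. Like \cite[Theorem 3.2]{FS}, Theorem \ref{thm:main} expresses the error through the random factor $K_{n,\Omega}$. The concentration of that factor is a separate result \cite[Theorem 3.6]{FS}, which uses the additional coherence $R'$ and which we have not reproved. Also, at the price of a constant factor in $m$, the matrix Chernoff inequality removes the logarithm from the conclusion of Proposition \ref{prop:cond}. We do not know whether an argument as short as ours can do the same.

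\end{document}
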